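\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sy}{sy}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Reversing the linearization in Strang splitting estimators\\ of nonlinear stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Strang splitting estimator requires a linear part to be separated from the drift, and this part is normally a Taylor linearization. We ask whether it should approximate the drift at all, and show that for small noise it should approximate the \emph{negative} of the drift. The resulting scheme is still exact for linear models. An explicit choice reduces the one-step bias from order $h^3$ to $O(h^7+\sigma^2h^3)$ in any dimension, where $h$ is the time step and $\sigma$ the noise level. In dimension two or more, no smooth, noise-independent splitting rule that is exact for linear models can improve the exponent seven. We prove corresponding results for the estimator. On a FitzHugh-Nagumo limit cycle with $\sigma=h^{3/2}$ and $n$ observations, it has a centred normal limit when $nh^8\to0$, whereas local linearization requires $nh^2\to0$. For hypoelliptic chains of length four to seven with fixed noise, it estimates the noise level consistently, whereas local linearization generally diverges.
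\end{abstract}

\section{Introduction}

The likelihood of a discretely observed nonlinear stochastic differential equation (SDE) can rarely be computed, so estimation is based on approximate transition densities. The approximation error becomes a bias in the estimates. This bias is especially harmful when the data are very informative, as happens when the noise is weak or reaches some coordinates only through the drift.

One family of methods uses Gaussian densities. Their moments are obtained by local linearization \citep{SO}, by expansions in the time step \citep{Kessler}, or from the noiseless system \citep{GS,GLV}. Another is based on splitting. The Strang estimator of \citet{PSD24} composes an Ornstein-Uhlenbeck (OU) step with two half steps of a nonlinear ordinary differential equation, which gives a non-Gaussian density in closed form. It has been extended to second-order equations \citep{PSD25} and to multiplicative noise \citep{PSD26,FST}.

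The drift of the OU step can be chosen freely. \citet{PSD24} showed that the one-step bias is $O(h^3)$ for every choice. \citet{JCD} computed the $h^3$ errors of the mean and variance in one dimension and minimized them over Taylor linearizations, by moving the centre of linearization. This improves the constants, but the scheme remains of second order. Splitting methods of higher order normally require more substeps, with negative or complex lengths or with commutator corrections \citep{BCM}, and a second noisy substep would destroy the closed form of the density.

In this paper, we ask whether the best linear part is a linearization at all, and what order the three-step scheme can reach when this restriction is dropped. A strong argument for linearizing is that it makes the pseudo-likelihood exact for linear models. It turns out that the linearization with its sign reversed has the same property, and that its error is quadratic rather than linear in the nonlinearity.

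Our contributions are as follows. In Section \ref{sec:moments}, we show that changing the sign raises the order of the noiseless scheme from two to four, and that an explicit adjustment, the \emph{reflected splitting}, raises it to six. In Section \ref{sec:optimal}, we prove that six is the highest order compatible with exactness for linear models. We then derive the asymptotic behaviour of the estimators for small noise, with the FitzHugh-Nagumo model as an example, and for hypoelliptic chains, where the choice of splitting decides consistency.

Two ingredients come from deterministic numerical analysis. Running a dominant flow backwards between two perturbed forward flows makes the error quadratic in the perturbation. This is the product formula of \citet[eq.~(7)]{THRIFT} for quantum dynamics, and related backward steps are used in $N$-body integrators \citep{DH}. Linearizing anew at each step to make the perturbation small is the principle of exponential Rosenbrock methods \citep{HOS}. What we add is that the backward step can carry the noise without loss of exactness, together with the sixth-order choice, the order barrier and the statistical results.

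\section{Strang splitting estimator}

\subsection{Problem setup}

We observe the $d$-dimensional diffusion
\begin{equation}\label{sde}
dX_t=F_\beta(X_t)\,dt+\sigma\Gamma^{1/2}\,dW_t,\qquad X_0=x_0,
\end{equation}
at times $t_k=kh$, $k=0,\dots,n$, and put $T=nh$. The parameter is $\theta=(\beta,\Gamma)$, with true value $(\beta_0,\Gamma_0)$, and $\beta$ ranges over an open subset of a Euclidean space. The factor $\sigma>0$ only records the size of the noise; it need not be known in order to estimate $\beta$ and $\sigma^2\Gamma$. We assume:
\begin{enumerate}
\item[\textbf{A1.}] $F_\beta(x)$ is $C^\infty$ in $(x,\beta)$. Locally uniformly in $\beta$, the Jacobian $DF_\beta$ is bounded and all derivatives have polynomial growth in $x$.
\item[\textbf{A2.}] $\Gamma$ is positive definite (except in Section \ref{sec:chain}).
\end{enumerate}
Our results on the noiseless scheme are local, and those on estimators concern paths that stay in a compact set with high probability. They therefore also cover polynomial drifts: replace $F$ by $F\circ\chi$, where $\chi$ is a smooth coordinatewise truncation that equals the identity on a large cube. All $O$-terms are locally uniform in $x$ and uniform for bounded $\sigma$.

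\subsection{The splitting scheme and the pseudo-likelihood}

For a step starting at $x$, write $F=\ell+N$ with $\ell(u)=v+A(u-x)$. If $A$ is invertible, this is the usual linear part $A(u-b)$ with $b=x-A^{-1}v$. A \emph{splitting} is a choice of $(A,v)$ as a $C^\infty$ function of $(x,\beta,h)$ for $h\in[0,1]$. It does not depend on the noise and is held fixed during the step.

Let $\varphi_t$, $\mu_t$ and $f_t$ be the flows of $F$, $\ell$ and $N$. The Strang one-step prediction is
\begin{equation}\label{step}
Y_h=f_{h/2}\big(\mu_h(f_{h/2}(x))+\sigma\xi\big),\qquad \xi\sim\mathcal N(0,\Omega_h),\qquad \Omega_h=\int_0^he^{As}\Gamma e^{A^\top s}\,ds.
\end{equation}
With $z=f_{-h/2}(y)-\mu_h(f_{h/2}(x))$, its log-density at $y$ is, up to a constant,
\begin{equation}\label{lik}
m(x,y;\theta)=-\frac12\log\det(\sigma^2\Omega_h)-\frac{1}{2\sigma^2}z^\top\Omega_h^{-1}z+\log\det Df_{-h/2}(y).
\end{equation}
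The pseudo-loglikelihood is $\mathbb L_n(\theta)=\sum_{k=1}^nm(X_{t_{k-1}},X_{t_k};\theta)$. We denote the noiseless step and its error by
\[
S_h=f_{h/2}\circ\mu_h\circ f_{h/2},\qquad \delta_h(x)=S_h(x)-\varphi_h(x).
\]

The \emph{Taylor linearization} around $c$ is $\ell(u)=F(c)+DF(c)(u-c)$, and the \emph{local linearization} is the case $c=x$. The \emph{Brownian splitting}, mentioned by \citet{PSD24}, is $\ell=0$. We propose the \emph{reflected splitting}
\begin{equation}\label{refl}
\begin{aligned}
\ell(u)&=-F(c)-DF(c)(u-c)-\frac{h^2}{40}D^2F(c)[F(c),F(c)],\\
c&=x+\frac h2F(x)+\frac{h^2}{8}DF(x)F(x).
\end{aligned}
\end{equation}
Here the OU step moves against the flow, and the nonlinear steps move with it at about twice the speed. Formula \eqref{lik} is unchanged.

\section{Moments of one-step predictions}\label{sec:moments}

In this section $X_h$ denotes the solution of \eqref{sde} started at $x$. All proofs are given in Section \ref{sec:proofs}. We begin with linear models, for which there are two ways of being exact.

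\begin{prop}\label{linear}
Let $F$ be affine with Jacobian $J$, and fix $x$ and $h,\sigma>0$.
\begin{enumerate}[(i)]
\item If $\ell=F$, or if $A=-J$ and $v$ is arbitrary, then $Y_h$ and $X_h$ have the same law for every positive semidefinite $\Gamma$.
\item Suppose that $J$ is diagonalizable over $\R$ and that the laws agree for every positive definite $\Gamma$. Then $A=\pm J$. If $A=J$ and $J$ is invertible, then $\ell=F$.
\end{enumerate}
\end{prop}

Unlike the first solution, the second leaves $v$ free. To see how this freedom can be used, we need the leading errors of a general splitting. Write $\sy(M)=M+M^\top$.

\begin{prop}\label{leading}
Evaluate $F$, $J=DF$ and $H=D^2F$ at $x$, evaluate $(A,v)$ at $h=0$, and put $K=J+A$. Then $\delta_h(x)=h^3B(x)+O(h^4)$ and
\begin{align*}
\E Y_h-\E X_h&=\delta_h(x)+O(\sigma^2h^3),\\
\Cov Y_h-\Cov X_h&=\sigma^2h^3\Delta V(x)+O(\sigma^2h^4+\sigma^4h^3),
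\end{align*}
where
\begin{align*}
24\,B&=K^2F+(JK-2KJ)(F+v)+H[v,F+v],\\
24\,\Delta V&=\sy\Big(\big(A^2-J^2+3(JA-AJ)+H[F+3v,\cdot\,]\big)\Gamma\Big)+2A\Gamma A^\top-2J\Gamma J^\top .
\end{align*}
\end{prop}

For $d=1$, these are the terms of lowest order in the noise in \citet[Theorem 3.2]{JCD}. Let $\dot J=H[F,\cdot\,]$ be the derivative of the Jacobian along the flow. The three splittings give
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
&B&\Delta V\\\hline
\text{local linearization}&\frac1{12}H[F,F]&\frac16\sy(\dot J\Gamma)\\
\text{Brownian}&0&\frac1{24}\sy(\dot J\Gamma-J^2\Gamma-J\Gamma J^\top)\\
\text{reflected}&0&-\frac1{12}\sy(\dot J\Gamma)
\end{array}
\]
The reflected splitting combines the advantages of the other two. Its bias term vanishes, and its variance error is a time derivative, which averages to zero along bounded trajectories. Moving the centre of a Taylor linearization cannot achieve this in general. For $F(u)=1+u^2$ and $x=0$, the centre $c$ gives $B=(2-c^2+c^4)/12\geq7/48$.

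Our first main result is that the next three terms of $\delta_h$ vanish as well.

\begin{thm}\label{six}
For the splitting $(A,v)=(-DF(x),-F(x))$, we have $\delta_h(x)=O(h^5)$. For the reflected splitting \eqref{refl},
\[
\delta_h(x)=O(h^7)\qquad\text{and}\qquad \E Y_h-\E X_h=O(h^7+\sigma^2h^3).
\]
\end{thm}

\section{Optimal Strang splitting}\label{sec:optimal}

A \emph{rule} assigns an affine field $\ell$ to every smooth drift $F$, every $x$ and every $h\in[0,1]$, such that its restriction to any smooth finite-dimensional family $F_\beta$ is a splitting. It may use any number of derivatives of $F$ at any number of points. The rule has \emph{order} $p$ if $\delta_h(x)=O(h^{p+1})$ for all $F$ and $x$. It is \emph{exact on linear models} if, for affine $F$, the laws of $Y_h$ and $X_h$ agree for all $x$, $h$ and $\Gamma$. The Brownian splitting has $\delta_h=0$, but it fails this requirement.

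\begin{thm}\label{barrier}
\leavevmode
\begin{enumerate}[(i)]
\item A rule that returns $\ell=F$ for affine $F$ cannot have order three. This includes every rule consisting of Taylor linearizations.
\item If $d\geq2$, a rule that is exact on linear models cannot have order seven.
\end{enumerate}
\end{thm}

By Proposition \ref{linear} and Theorem \ref{six}, the reflected splitting thus has the highest possible order. We now turn to the consequences for estimation.

\subsection{Models with small noise}

Let $n\to\infty$, $h\to0$ and $\sigma^2/h\to0$. The horizon $T$ may be fixed or may grow. We add two assumptions.
\begin{enumerate}
\item[\textbf{A3.}] With probability tending to one, $(X_t)_{t\le T}$ stays in a fixed compact set $\mathcal K$. There is a probability measure $\nu$ such that $n^{-1}\sum_kg(X_{t_{k-1}})\to\int g\,d\nu$ in probability for all continuous $g$.
\item[\textbf{A4.}] At the true parameter, $\mathcal I_1=\int\partial_\beta F^\top\Gamma_0^{-1}\partial_\beta F\,d\nu$ is positive definite.
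\end{enumerate}
Assumption \textbf{A3} holds for fixed $T$, with $\nu$ the occupation measure of the noiseless trajectory. It also holds if $x_0$ is attracted to an asymptotically stable periodic orbit, $T\to\infty$ and $\sigma^2\log T\to0$, with $\nu$ the time average over the orbit (see Section \ref{sec:proofs}).

Let $\mathcal I$ be block diagonal, with blocks $\mathcal I_1$ and the form $\frac12\Tr(\Gamma_0^{-1}E\Gamma_0^{-1}E')$ on symmetric matrices. Define
\[
\vartheta=(\vartheta_1,\vartheta_2)=\Big(\frac{\sqrt h}{\sigma}(\beta-\beta_0),\ \Gamma-\Gamma_0\Big),\qquad
\bar B=\mathcal I_1^{-1}\!\int\partial_\beta F^\top\Gamma_0^{-1}B\,d\nu,\qquad \bar V=\int\Delta V\,d\nu .
\]
Thus $\sqrt n\,\vartheta$ scales the drift parameter by $\sqrt T/\sigma$ and the diffusion parameter by $\sqrt n$.

\begin{thm}\label{clt}
Assume \textbf{A1}--\textbf{A4}. In each case below there is $\rho>0$ such that, with probability tending to one, $\mathbb L_n$ has a unique maximizer $\hat\vartheta$ on $\{|\vartheta|\le\rho\}$. It has the stated expansion, with $Z_n\to\mathcal N(0,\mathcal I^{-1})$ in distribution.
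\begin{enumerate}[(i)]
\item For the reflected splitting, if $h^{13}/\sigma^2\to0$,
\[
\hat\vartheta=n^{-1/2}Z_n+O_P\big(h^4+\sigma h^{5/2}+h^{13/2}/\sigma\big).
\]
\item For any splitting, if $h^5/\sigma^2\to0$,
\[
\hat\vartheta=n^{-1/2}Z_n-\frac{h^{5/2}}{\sigma}\big((\bar B,0)+o_P(1)\big).
\]
\item For the Brownian splitting,
\[
\hat\vartheta=n^{-1/2}Z_n-h^2\big((0,\bar V)+o_P(1)\big).
\]
\end{enumerate}
\end{thm}

For the reflected splitting, $\sqrt n\,\hat\vartheta$ therefore has the centred normal limit whenever
\[
n\,(h^8+\sigma^2h^5+h^{13}/\sigma^2)\to0.
\]
In case (ii) with $\bar B\ne0$, this limit holds if and only if $nh^5/\sigma^2\to0$. In case (iii) with $\bar V\neq0$, it holds if and only if $nh^4\to0$.

\subsection{An oscillatory system: the FitzHugh-Nagumo model}

Let $\beta=(\varepsilon,\alpha,\gamma,\lambda)$ with $\varepsilon>0$, and
\[
F(x,y)=\big(\varepsilon^{-1}(x-x^3-y+\alpha),\ \gamma x+\lambda-y\big)^\top .
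\]
With $c$ as in \eqref{refl}, the reflected splitting is $\ell(u)=\ell(c)+A(u-c)$, where
\[
A=\begin{pmatrix}(3c_1^2-1)/\varepsilon&1/\varepsilon\\-\gamma&1\end{pmatrix},\qquad
\ell(c)=-F(c)+\frac{3h^2}{20\varepsilon}\begin{pmatrix}c_1F_1(c)^2\\0\end{pmatrix}.
\]
Suppose that the process is observed along a stable limit cycle $(x(t),y(t))$. Neither $x$ nor $\dot x$ is constant, so \textbf{A4} holds. We check that both competing splittings have a nonzero bias term.

\paragraph{Local linearization} Here $B=-x\dot x^2e_1/(2\varepsilon)$ and $\partial_\varepsilon F=-\dot xe_1/\varepsilon$. The first entry of $\mathcal I_1\bar B$ is therefore a positive multiple of $\int x\dot x^3\,dt$, taken over one period. Eliminating $y$ gives $\varepsilon\ddot x=-r\dot x+g(x)$, where $r=3x^2-1+\varepsilon$ and $g$ is a polynomial. Multiplication by $\dot x$ shows that $\int r\dot x^2\,dt=0$. Hence
\[
\int x\dot x^3\,dt=-\int x^2\dot x\ddot x\,dt=\frac1\varepsilon\int x^2r\dot x^2\,dt=\frac1{3\varepsilon}\int r^2\dot x^2\,dt>0,
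\]
and $\bar B\ne0$.

\paragraph{Brownian splitting} Put $\tilde J=\Gamma_0^{-1/2}J\Gamma_0^{1/2}$. Since $\int\dot J\,d\nu=0$,
\[
\Tr(\Gamma_0^{-1}\bar V)=-\frac1{24}\int\|\tilde J+\tilde J^\top\|_F^2\,d\nu .
\]
This is negative, because $\Tr J=-r/\varepsilon$ does not vanish identically on the cycle.

\medskip\noindent
For example, let $\sigma=h^{3/2}$. The centred normal limit then requires $nh^2\to0$ for local linearization and $nh^4\to0$ for the Brownian splitting, while $nh^8\to0$ suffices for the reflected splitting.

\subsection{Hypoelliptic chains}\label{sec:chain}

The order of the noiseless scheme also matters for fixed $\sigma$ if the noise is degenerate. Let $\Gamma=e_1e_1^\top$ and suppose that
\begin{equation}\label{chain}
\partial_jF_i=0\quad(j<i-1),\qquad \partial_{i-1}F_i\neq0\ \text{ everywhere}\quad(2\le i\le d).
\end{equation}
An example is $F_1=-x_1$ and $F_i=x_{i-1}-x_i^3$. Over one step, coordinate $i$ fluctuates on the scale $h^{i-1/2}$ \citep{DM}. The Brownian splitting has no density for $d\geq2$. If the drift is known, the maximizer of the pseudo-likelihood in $\sigma^2$ is
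\[
\hat\sigma^2=\frac1{nd}\sum_{k=1}^nz_k^\top\Omega_{h,k}^{-1}z_k ,
\]
where $z_k$ and $\Omega_{h,k}$ belong to the $k$th step.

\begin{thm}\label{hypo}
Assume \textbf{A1} and \eqref{chain}. Fix $\sigma$ and $T$, and let $h\to0$.
\begin{enumerate}[(i)]
\item For the reflected splitting, $\hat\sigma^2\to\sigma^2$ in probability if $d\le7$.
\item For local linearization, $\hat\sigma^2\to\sigma^2$ in probability if $d\le3$. If $d\geq4$ and $D^2F_d[F,F](x_0)\ne0$, then $\hat\sigma^2\to\infty$ in probability.
\end{enumerate}
\end{thm}

\section{Conclusion}

Exactness for linear models determines the matrix of the OU step only up to sign. With the customary sign, the noiseless Strang scheme has order two. With the opposite sign it reaches order six, which is optimal for $d\geq2$. The pseudo-likelihood keeps its form, and the gain carries over to the estimator when the noise is weak or strongly degenerate.

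The results have a definite scope. The term $\sigma^2h^3$ remains in the one-step bias, so we claim no improvement for fixed nondegenerate noise, or for a process that rests near a stable fixed point. Theorem \ref{clt} concerns the local maximizer near the true parameter. We have taken the nonlinear flow to be exact, so a numerical solver must be of matching accuracy. Finally, the analysis is asymptotic in $h$, and we report no simulations. The reflected OU step expands the directions that the model contracts, and its behaviour when $h$ exceeds the fast time scale of a stiff system remains to be studied.

\section{Proofs}\label{sec:proofs}

Throughout, $a=h/2$. We repeatedly use that a smooth function which is $O(h^j)$ for all values of its other arguments equals $h^j$ times a smooth function.

\subsection{Two lemmas}

We identify vector fields with first-order differential operators, so that $[Y,Z]=DZ\,Y-DY\,Z$. Put $\mathcal D=\frac12\Tr(\Gamma D^2)$ and $\mathcal L_0=\ell+\sigma^2\mathcal D$.

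\begin{lemma}\label{weak}
Let $g$ be smooth with derivatives of polynomial growth. It may depend smoothly on $(x,h)$, with locally uniform bounds. Then $\E g(Y_h)-\E g(X_h)=h^3r(x,h,\sigma)$, where $r$ is smooth and even in $\sigma$, and
\[
r(x,0,\sigma)=\mathcal Rg(x),\qquad \mathcal R=\tfrac1{24}\big[N+2\mathcal L_0,[\mathcal L_0,N]\big].
\]
In particular, $\E g(Y_h)-\E g(X_h)=g(S_h(x))-g(\varphi_h(x))+O(\sigma^2h^3)$.
\end{lemma}

\begin{proof}
Treat the coefficients of $\ell$ and the parameters of $g$ as independent variables. By \textbf{A1} and Gronwall's inequality, $X_h$ is smooth in $(x,\sigma)$, and its derivatives have locally bounded moments of all orders. It\^o's formula gives $\partial_h\E g(X_h)=\E(\mathcal L_0+N)g(X_h)$. Hence $\E g(X_h)$ is jointly smooth for $h\geq0$. The same argument applies to the OU step, and the derivatives of $f_t$ have polynomial growth, so $\E g(Y_h)$ is smooth too. Both are even in $\sigma$ by symmetry of the noise.

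Their Taylor series in $h$ are the formal series $e^{h(\mathcal L_0+N)}g(x)$ and $e^{aN}e^{h\mathcal L_0}e^{aN}g(x)$. By the symmetric Baker-Campbell-Hausdorff formula \citep{BCM}, the second operator exceeds the first by
\[
h^3\big(\tfrac1{12}[\mathcal L_0,[\mathcal L_0,N]]-\tfrac1{24}[N,[N,\mathcal L_0]]\big)+O(h^4)=h^3\mathcal R+O(h^4).
\]
The last claim follows by expanding $r$ around $\sigma=0$.
\end{proof}

The next lemma is a version for nonlinear flows of the interaction-picture argument of \citet{THRIFT}.

\begin{lemma}\label{factor}
Let $\ell$ be affine, $G=F+\ell$ and $G_s(u)=e^{As}G(\mu_{-s}(u))$. Let $U_\lambda$ be the solution map of $u'=\lambda G_s(u)$ from $s=-a$ to $s=a$. Then
\begin{equation}\label{fac}
\varphi_h=\mu_{-a}\circ U_1\circ\mu_{-a},\qquad S_h=\mu_{-a}\circ U_{1/2}\circ U_{1/2}\circ\mu_{-a}.
\end{equation}
Put $\bar x=\mu_{-a}(x)$. If $\|D^jG_s\|\le g_j$ for $j=0,1,2$ and $|s|\le a$ on the ball of radius $hg_0$ around $\bar x$, then
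\begin{equation}\label{quad}
e^{Aa}\delta_h(x)=-\frac14\int_{-a}^a\!\int_{-a}^a\sgn(t-s)\,DG_t(\bar x)G_s(\bar x)\,ds\,dt+O\big(h^3(g_1^2g_0+g_2g_0^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
If $u'=\lambda G_s(u)$, then $y(s)=\mu_{-s}(u(s))$ solves $y'=(\lambda G-\ell)(y)$. This field is $F$ for $\lambda=1$ and $N/2$ for $\lambda=\frac12$. We obtain the formula for $\varphi_h$ and $f_a=\mu_{-a}\circ U_{1/2}\circ\mu_{-a}$. In $S_h=f_a\circ\mu_{2a}\circ f_a$ the inner affine flows cancel, which proves \eqref{fac}.

Consequently $e^{Aa}\delta_h(x)=U_{1/2}(U_{1/2}(\bar x))-U_1(\bar x)$, and all trajectories involved stay in the ball. Two Picard iterations give, with the stated remainder and with all integrands evaluated at $\bar x$,
\begin{align*}
U_1(\bar x)&=\bar x+\int G_s\,ds+\iint_{s<t}DG_tG_s\,ds\,dt+\cdots,\\
U_{1/2}(U_{1/2}(\bar x))&=\bar x+\int G_s\,ds+\frac12\iint_{s<t}DG_tG_s\,ds\,dt+\frac14\iint DG_tG_s\,ds\,dt+\cdots.
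\end{align*}
Subtraction yields \eqref{quad}.
\end{proof}

\subsection{One-step predictions}

\begin{proof}[Proof of Proposition \ref{linear}]
Both laws are Gaussian, with means $S_h(x)$ and $\varphi_h(x)$. Their covariances agree if and only if
\begin{equation}\label{cov}
e^{(J-A)a}\,\Omega_h\,e^{(J-A)^\top a}=\int_0^he^{Js}\Gamma e^{J^\top s}\,ds .
\end{equation}

(i) The case $\ell=F$ is immediate. If $A=-J$, then $G$ is constant and $U_\lambda$ is the translation by $\lambda\int G_s\,ds$. Hence $S_h=\varphi_h$ by \eqref{fac}. The substitution $s\mapsto h-s$ gives \eqref{cov}.

(ii) By linearity, \eqref{cov} holds for all symmetric $\Gamma$. Let $(w_i)$ be a real eigenbasis with $Jw_i=\lambda_iw_i$. For $\Gamma=w_iw_i^\top$ the right side has rank one. Then $\Omega_h$ has rank one, which forces $Aw_i=\alpha_iw_i$ for some real $\alpha_i$. Taking $\Gamma=\sy(w_iw_j^\top)$ now gives
\[
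\int_{-a}^ae^{(\alpha_i+\alpha_j)s}\,ds=\int_{-a}^ae^{(\lambda_i+\lambda_j)s}\,ds .
\]
Thus $|\alpha_i+\alpha_j|=|\lambda_i+\lambda_j|$ for all $i,j$, including $i=j$. It follows that $\alpha_i\alpha_j=\lambda_i\lambda_j$ for all $i,j$, so $A=\pm J$. If $A=J$, then $N$ is constant and
\[
\delta_h=\Big(a(I+e^{Jh})-\int_0^he^{Js}\,ds\Big)N.
\]
When all $\lambda_i\ne0$, the matrix is invertible by strict convexity of the exponential, so $N=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{leading}]
Since $N+2\ell=G$ and $[\ell,N]=[G,F]$,
\[
24\mathcal R=[G,[G,F]]+\sigma^2\big([G,[\mathcal D,N]]+2[\mathcal D,[G,F]]\big)+2\sigma^4[\mathcal D,[\mathcal D,N]].
\]
At $x$ we have $G=F+v$, $DG=K$, and
\[
[G,F]=J(F+v)-KF,\qquad D[G,F]=H[v,\cdot\,]+JK-KJ.
\]
Hence $[G,[G,F]](x)=24B$. Lemma \ref{weak} with $g(y)=y$ proves the statements on $\delta_h$ and the mean.

Next take $g(y)=(y-x)(y-x)^\top$. The two means are $x+O(h)$ and differ by $O(h^3)$. The difference of the covariances is therefore $h^3\mathcal Rg(x)+O(h^4)$. It is smooth, even in $\sigma$ and zero at $\sigma=0$, so it remains to find the second-order part of the $\sigma^2$ term of $\mathcal R$.

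If an operator $\mathcal A$ has principal part $\frac12\Tr(CD^2)$ and $Y$ is a vector field, then $[\mathcal A,Y]$ has a principal part of the same form, with matrix $\sy(DY\,C)-(Y\cdot\nabla)C$. The matrix of $[\mathcal D,N]$ is thus $C=\sy((DF-A)\Gamma)$. At $x$, the matrix of the $\sigma^2$ term of $24\mathcal R$ is
\[
\sy\big(H[F+v,\cdot\,]\Gamma-KC+2(H[v,\cdot\,]+JK-KJ)\Gamma\big).
\]
Multiplying out gives $24\Delta V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{six}]
First let $c$ be arbitrary, and let $\ell$ be given by the first line of \eqref{refl}, with or without its last term. Within distance $O(h)$ of $c$, we have $G=O(h^2)$, $DG=O(h)$ and $D^2G=O(1)$. For a starting point $x=c+hy$ with $y$ bounded, the integral in \eqref{quad} is thus $O(h^5)$ and the remainder is $O(h^7)$. The case $y=0$ is the first claim. Moreover, $(S_h-\varphi_h)(c+hy)$ is $h^5$ times a smooth function of $(c,y,h)$. Differentiation in $y$ gives, for later use,
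\begin{equation}\label{jac}
DS_h(x)-D\varphi_h(x)=O(h^4),
\end{equation}
where $\ell$ is held fixed in the derivative.

Now take the reflected splitting, so that $c=\varphi_a(x)+O(h^3)$. Since $-\ell=F+O(h^2)$ along the trajectory, also $\bar x=\varphi_a(x)+O(h^3)$. Replacing $\bar x$ by $c$ changes $G_s$ by $O(h^4)$ and $DG_t$ by $O(h^3)$, and hence changes \eqref{quad} by $O(h^7)$.

Evaluate $F$, $J$ and $H$ at $c$. From $\mu_{-s}(c)=c+sF+\frac12s^2JF+O(h^3)$ we get
\begin{align*}
G_s(c)&=\tfrac12\big(s^2-\tfrac15a^2\big)H[F,F]+s^3b_1+sa^2b_2+O(h^4),\\
DG_t(c)&=tH[F,\cdot\,]+t^2M_1+O(h^3),
\end{align*}
where $b_1$, $b_2$ and $M_1$ depend only on $c$. The integral of $\sgn(t-s)t^is^j$ over $[-a,a]^2$ vanishes when $i+j$ is even, by the substitution $(s,t)\mapsto(-s,-t)$. This removes all terms of order $h^6$. The only term of order $h^5$ is a multiple of
\[
\iint\sgn(t-s)\,t\,\big(s^2-\tfrac15a^2\big)\,ds\,dt=\int_{-a}^a(a^2-s^2)\big(s^2-\tfrac15a^2\big)\,ds=0 .
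\]
Hence $\delta_h=O(h^7)$, and Proposition \ref{leading} gives the bound on the mean.
\end{proof}

\subsection{The order barrier}

\begin{proof}[Proof of Theorem \ref{barrier}]
Consider a rule of order $p$ that is exact on linear models. Put $e=e_1$, and let $R$ be a polynomial vector field of degree at most three. Apply the rule at the origin to the drift $e+\eta R(\cdot-ae)$, and then translate the coordinates, so that the drift is $e+\eta R$ and the starting point is $-ae$. These drifts lie in one finite-dimensional family, on which $\delta_h$ is $h^{p+1}$ times a smooth function. The coefficients $\delta^{(1)}$ and $\delta^{(2)}$ of $\eta$ and $\eta^2$ in $\delta_h$ are therefore $O(h^{p+1})$.

By Proposition \ref{linear}(ii) with $J=0$, the rule returns a constant field $v_h$ at $\eta=0$. Hence
\[
\ell=v_h+\eta\ell_1+\eta^2\ell_2+O(\eta^3),\qquad \ell_1(u)=w+A_1u,
\]
where $\ell_1$ is smooth in $h$ and linear in $R$.

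\emph{Step 1: the constant field.} At $\eta=0$, the three substeps traverse the polygon with vertices $-ae$, $-av_h$, $av_h$, $ae$ in times $a$, $2a$, $a$. Call this path $\gamma_r$. If the piecewise constant velocity is perturbed by $\eta\pi_r(u)$, the first two coefficients of the endpoint are
\begin{equation}\label{pert}
\int\pi_r(\gamma_r)\,dr\qquad\text{and}\qquad\iint_{r<r'}D\pi_{r'}(\gamma_{r'})\pi_r(\gamma_r)\,dr\,dr' .
\end{equation}
The polygon is symmetric about the origin, so an affine perturbation of $\ell$ cancels from the first integral. Thus $\ell_1$ does not enter $\delta^{(1)}$, and $\ell_2$ does not enter $\delta^{(2)}$. For $R(u)=\frac12H[u,u]$ we obtain
\[
\delta^{(1)}=\frac{a^3}3H[v_h,e+v_h].
\]
In case (i) we have $v_h=e$, so $p\le2$. This proves (i).

Suppose from now on that $p=7$. Since $H$ is an arbitrary symmetric bilinear map, $|v_h|\,|e+v_h|=O(h^5)$. Hence $v_0\in\{-e,0\}$ and $v_h=v_0+O(h^5)$. Replacing $v_h$ by $v_0$ moves the polygon by $O(h^6)$ and changes the double integral in \eqref{pert} by $O(h^8)$. We may therefore compute $\delta^{(2)}$ with $v_h=v_0$.

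For a matrix $M$, define the cubic field $R_M(u)=3u_1^2Mu-2u_1^3Me$. It satisfies $R_M(se)=s^3Me$ and $DR_M(se)=3s^2M$. Let $L=L_h(M)$ be the matrix $A_1$ belonging to $R_M$. It is linear in $M$.

\emph{Step 2: the case $v_0=-e$.} Take $R=R_M$ and $\ell=-e+\eta\ell_1$. Then $G=\eta(R_M+\ell_1)$, and \eqref{quad} gives
\begin{align*}
\delta^{(2)}&=-\frac14\iint\sgn(t-s)(3t^2M+L)(s^3Me+sLe+w)\,ds\,dt\\
&=\Big(\frac{a^7}7M^2+\frac{a^5}5(ML+LM)+\frac{a^3}3L^2\Big)e=\frac{a^7}3\Big(\tilde L^2+\frac{12}{175}M^2\Big)e,
\end{align*}
where $\tilde L=a^{-2}L+\frac35M$. Consider the quadratic form
\[
Q(M)=e^\top M^2e=M_{11}^2+\sum_{j=2}^dM_{1j}M_{j1},
\]
which has positive index $d$ and negative index $d-1$. Since $\delta^{(2)}=O(h^8)$, the forms $M\mapsto Q(\tilde L(M))$ converge to $-\frac{12}{175}Q$. For small $h$ they are negative definite on a subspace of dimension $d$. Its image under the linear map $\tilde L$ is a subspace of dimension $d$ on which $Q$ is negative definite. This is a contradiction.

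\emph{Step 3: the case $v_0=0$.} For $R(u)=Ju$, Proposition \ref{linear}(ii) gives $A_1=\pm J$ whenever $J$ is diagonalizable over $\R$. Such matrices contain an open set, and $J\mapsto A_1$ is linear. For each $h>0$, one sign therefore holds for all $J$. If it is positive, the same proposition with $J=I$ gives $\ell=F$ for small $\eta\neq0$, so that $v_h=e$. Consequently $A_1=-J$ for small $h$.

Now take $R(u)=Ju+R_M(u)$, so that $A_1=L-J$. The polygon follows $se$ for $-a\le s\le a$ and rests at the origin for time $2a$. Let $\kappa$ be the signed measure on $[-a,a]$ with density $-1$ and an atom of mass $2a$ at zero. The perturbation acts as $R\,ds+\ell_1\,\kappa(ds)$, and the terms of \eqref{pert} containing $R$ twice cancel against those of the exact flow. Since $\kappa$ annihilates affine functions, the time ordering in the other terms can be replaced by the weight $\frac12\sgn(t-s)$. The terms containing $w$ vanish by parity. Using
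\[
\int\sgn(t-s)\,s\,\kappa(ds)=a^2-t^2,\qquad\int\sgn(t-s)\,\kappa(dt)=-2(a-|s|)\sgn s,
\]
we find
\begin{align*}
\delta^{(2)}&=\frac12\int_{-a}^a(a^2-t^2)DR(te)A_1e\,dt-A_1\int_{-a}^a(a-|s|)\sgn(s)\big(R(se)-sA_1e\big)\,ds\\
&=\frac{a^3}3(A_1^2+2JA_1-A_1J)e+\frac{a^5}{10}(4MA_1-A_1M)e .
\end{align*}
The part that is odd in $J$ must also be $O(h^8)$. With $\hat L=10L/(3a^2)$, this says that
\[
J(\hat L+M)e-2(\hat L+2M)Je=O(h^3)\qquad\text{for all }J,M .
\]
Take $M=e_2e_1^\top$ and consider the second coordinate. The choice $J=e_2e_2^\top$ gives $\hat L_{21}\to-1$, while $J=e_1e_1^\top$ gives $\hat L_{21}\to-2$. As $\hat L$ does not depend on $J$, this is a contradiction.
\end{proof}

\subsection{The estimators}

\begin{proof}[Proof of Theorem \ref{clt}]
Multiply the $k$th summand of $\mathbb L_n$ by the indicator of $\{X_{t_{k-1}}\in\mathcal K\}$. By \textbf{A3}, this changes nothing with probability tending to one. All one-step bounds below are uniform for $x\in\mathcal K$. In each of the three cases, $\delta_h/(\sigma\sqrt h)\to0$.

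\emph{Step 1: reduction to the mean of the score.} Write
\[
z=y-x-h\Psi,\qquad\log\det Df_{-a}(y)=hj,\qquad\bar\Omega=\Omega_h/h,\qquad\zeta=z/(\sigma\sqrt h).
\]
The functions $\Psi$ and $j$ are smooth in $(x,y,\beta,h)$, with derivatives of polynomial growth in $y$, and $\Psi(x,x,\beta,0)=F_\beta(x)$. Also, $\bar\Omega-\Gamma$ is $h$ times a smooth function. Up to a constant,
\[
m=-\tfrac12\log\det\bar\Omega-\tfrac12\zeta^\top\bar\Omega^{-1}\zeta+hj .
\]
At the true parameter and $y=X_h$, we have $z=f_{-a}(X_h)-f_{-a}(S_h(x))$. Here $Df_{-a}=I+O(h)$ uniformly, and $X_h-\varphi_h(x)=\sigma\Gamma_0^{1/2}W_h+O(\sigma h^{3/2})$ in every $L^q$. Hence $\zeta=\zeta^*+o(1)$ in every $L^q$, where $\zeta^*=\Gamma_0^{1/2}W_h/\sqrt h$.

Since $\partial_{\vartheta_1}=\sigma h^{-1/2}\partial_\beta$, we have $\partial_{\vartheta_1}\zeta=-\partial_\beta\Psi$. The higher $\vartheta_1$-derivatives of $\zeta$, and all $\vartheta_1$-derivatives of $\bar\Omega$ and $hj$, tend to zero because $\sigma^2/h\to0$. The gradient and Hessian of $m$ at $\vartheta=0$ thus agree, up to $o(1)$ in every $L^q$, with those of the Gaussian regression loglikelihood
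\[
-\tfrac12\log\det\Gamma-\tfrac12\big(\zeta^*-\partial_\beta F(x)\vartheta_1\big)^\top\Gamma^{-1}\big(\zeta^*-\partial_\beta F(x)\vartheta_1\big).
\]
Moreover, the supremum of the third derivatives of $m$ over a small fixed ball is bounded in $L^1$.

Let $s_k$ be the gradient of the $k$th summand at $\vartheta=0$, let $b_k$ be its conditional mean given the past, and put $\bar b=n^{-1}\sum_kb_k$. By \textbf{A3} and the law of large numbers for martingale differences, $-n^{-1}\nabla^2\mathbb L_n(0)\to\mathcal I$ in probability. The average conditional covariance of the $s_k$ has the same limit, and their fourth moments are bounded. The martingale central limit theorem gives $n^{-1/2}\sum_k(s_k-b_k)\to\mathcal N(0,\mathcal I)$.

We show below that $\bar b\to0$. For small $\rho$, the function $\mathbb L_n/n$ is then uniformly strictly concave on $\{|\vartheta|\le\rho\}$ with probability tending to one, and its gradient at zero tends to zero. Its maximizer is therefore unique and tends to zero, and Taylor's formula yields
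\begin{equation}\label{red}
\hat\vartheta=n^{-1/2}Z_n+\big(\mathcal I^{-1}+o_P(1)\big)\bar b .
\end{equation}
From now on, everything is evaluated at the true parameter.

\emph{Step 2: the drift score.} We have $\sigma^2\partial_\beta m=g_0(y)+\sigma^2g_1(y)$, where
\[
g_0=\partial_\beta\Psi^\top\bar\Omega^{-1}z-\frac1{2h}z^\top\partial_\beta(\bar\Omega^{-1})z,\qquad g_1=h\,\partial_\beta j-\frac12\partial_\beta\log\det\bar\Omega .
\]
Both functions are smooth up to $h=0$ and free of $\sigma$. The score has mean zero at $y=Y_h$, because $m$ is a log-density for every $\beta$. Differentiation under the integral is allowed since $f_{-a}$ is bi-Lipschitz, so that the densities have Gaussian tails. Lemma \ref{weak} now gives
\[
\sigma^2\E\,\partial_\beta m(x,X_h)=g_0(\varphi_h(x))-g_0(S_h(x))+O(\sigma^2h^3).
\]
At $y=S_h(x)$ we have $z=0$, and at $y=\varphi_h(x)$ we have $z=z_0:=-(I+O(h))\delta_h$. Therefore
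\begin{equation}\label{sdrift}
\E\,\partial_{\vartheta_1}m=-\frac{\big(\partial_\beta F^\top\Gamma^{-1}+O(h)\big)\delta_h}{\sigma\sqrt h}+O(\sigma h^{5/2}).
\end{equation}

\emph{Step 3: the diffusion score.} Let $E$ be symmetric, and let $\Omega_h^E$ be $\Omega_h$ with $\Gamma$ replaced by $E$. The derivative of $m$ in the direction $E$ is
\[
\partial_Em=\frac1{2\sigma^2}\Tr\big[\Lambda(zz^\top-\sigma^2\Omega_h)\big],\qquad\Lambda=\Omega_h^{-1}\Omega_h^E\Omega_h^{-1}=h^{-1}\big(\Gamma^{-1}E\Gamma^{-1}+O(h)\big).
\]
The derivative $\partial_\sigma X_h$ at $\sigma=0$ is centred Gaussian with covariance
\[
C_h=\int_0^hD\varphi_{h-s}(\varphi_s(x))\,\Gamma\,D\varphi_{h-s}(\varphi_s(x))^\top ds .
\]
Put $P=Df_{-a}(\varphi_h(x))$. Apply Lemma \ref{weak} to $g=zz^\top$, for which $\E g(Y_h)=\sigma^2\Omega_h$, and expand in $\sigma$. Since the $\sigma^2$ coefficient of $\E z$ is $O(h)$, we get at $y=X_h$
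\[
\E zz^\top-\sigma^2\Omega_h=z_0z_0^\top+\sigma^2\big(PC_hP^\top-\Omega_h+O(h|z_0|)\big)+O(\sigma^4h^3).
\]
Hence
\begin{equation}\label{sdiff}
\E\,\partial_Em=\omega+O\Big(\frac{|\delta_h|^2}{\sigma^2h}+|\delta_h|+\sigma^2h^2\Big),\qquad \omega=\frac12\Tr\big[\Lambda(PC_hP^\top-\Omega_h)\big].
\end{equation}
Let $\tilde P=Df_{-a}(S_h(x))=P+O(h|\delta_h|)$. The $\sigma^2$ coefficient of $\Cov Y_h-\Cov X_h$ is $\tilde P^{-1}\Omega_h\tilde P^{-\top}-C_h$. By Proposition \ref{leading},
\begin{equation}\label{omega}
\omega=-\frac{h^2}2\Tr\big(\Gamma^{-1}E\Gamma^{-1}\Delta V(x)\big)+O(h^3).
\end{equation}

Insert \eqref{sdrift}--\eqref{omega} into \eqref{red} and use \textbf{A3}. In case (ii), the diffusion part of $\bar b$ is $O(h^2+h^5/\sigma^2)=o(h^{5/2}/\sigma)$, and the drift part gives the stated term. In case (iii), $\delta_h=0$, the drift part is $o(h^2)$, and the diffusion part gives the stated term.

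In case (i), $\delta_h=O(h^7)$ and $\sigma^2h^2=o(\sigma h^{5/2})$. It remains to prove that the sample average of $\omega$ is $O(h^4+\sigma^2h^2)+o_P(n^{-1/2})$, since the last term can be absorbed into $Z_n$.

\emph{Step 4: time symmetry.} The function $\omega$ is smooth in $(x,A,v,h)$, also for small negative $h$, and it is divisible by $h^2$. Replacing the centre $c$ in \eqref{refl} by $\bar c=\varphi_a(x)$ thus changes $\omega$ by $O(h^5)$. Make this replacement and regard $\omega$ as a function of $(\bar c,h)$.

Changing the sign of $h$ leaves $\ell$ unchanged and interchanges $x$ and $\varphi_h(x)$. With $\Phi=D\varphi_h(x)$, it has the effect
\[
\Omega_h\mapsto-e^{-Ah}\Omega_he^{-A^\top h},\qquad C_h\mapsto-\Phi^{-1}C_h\Phi^{-\top},\qquad P\mapsto Df_a(x),
\]
and $\Omega_h^E$ transforms like $\Omega_h$. It follows that $\omega(\bar c,-h)$ is given by the formula for $\omega(\bar c,h)$ with $P$ replaced by
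\[
e^{Ah}Df_a(x)\Phi^{-1}=\tilde P\,DS_h(x)\,\Phi^{-1}=P+O(h^4),
\]
where we used \eqref{jac}. Thus $\omega(\bar c,-h)=\omega(\bar c,h)+O(h^4)$, and the coefficient of $h^3$ vanishes.

Put $\psi=\frac1{12}\Tr(E\Gamma^{-1}DF)$. Since $\Delta V=-\frac1{12}\sy(\dot J\Gamma)$, formula \eqref{omega} and the midpoint rule give
\begin{align*}
\omega&=h^2(F\cdot\nabla\psi)(\bar c)+O(h^4)=h\big(\psi(\varphi_h(x))-\psi(x)\big)+O(h^4)\\
&=h\big(\E\psi(X_h)-\psi(x)\big)+O(h^4+\sigma^2h^2).
\end{align*}
Summed over a sample in $\mathcal K$, the differences in the last bracket give a bounded telescoping term plus a martingale with variance $O(n)$. Their contribution to the average of $\omega$ is $O_P(hn^{-1/2})$, as required.
\end{proof}

\begin{proof}[Verification of \textbf{A3}]
By Gronwall's inequality, on any interval $[t,t+\tau]$ the process stays within $C_\tau\sigma\sup_{s\le\tau}|W_{t+s}-W_t|$ of the noiseless trajectory from $X_t$. This settles the case of fixed $T$.

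For a stable periodic orbit, let $\mathcal V$ be a compact subset of its basin that contains $x_0$ and a neighbourhood of the orbit. Trajectories from $\mathcal V$ approach the orbit uniformly, and $\nu$ is the only invariant probability measure on the orbit. Given a continuous $g$ and $\eta>0$, we can therefore choose $\tau$ such that $\varphi_\tau(\mathcal V)$ lies in the interior of $\mathcal V$ and all averages of $g$ over $[0,\tau]$, started in $\mathcal V$, are within $\eta$ of $\int g\,d\nu$. The largest deviation from the noiseless trajectories over the consecutive intervals of length $\tau$ in $[0,T]$ is $O_P(\sigma\sqrt{\log T})=o_P(1)$. By induction, with probability tending to one, each interval starts in $\mathcal V$. Both parts of \textbf{A3} follow, with $\mathcal K$ the closed unit neighbourhood of $\bigcup_{t\geq0}\varphi_t(\mathcal V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hypo}]
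Since $T$ is fixed, we may restrict the starting points of the steps to a compact set. Let $D_h=\operatorname{diag}(h^{1/2},\dots,h^{d-1/2})$. If $M_{ij}=0$ for $j<i-1$, then
\begin{equation}\label{scale}
hD_h^{-1}MD_h=M^\flat+O(h\|M\|),
\end{equation}
where $M^\flat$ retains only the entries $M_{i,i-1}$. Put $J^\flat=DF(x)^\flat$. Let $A^\flat=J^\flat$ for local linearization and $A^\flat=-J^\flat$ for the reflected splitting. By \eqref{scale},
\[
D_h^{-1}\Omega_hD_h^{-1}\to\Omega^\flat=\int_0^1e^{A^\flat s}e_1e_1^\top e^{(A^\flat)^\top s}\,ds .
\]
The limit is positive definite, because the vectors $(A^\flat)^ie_1$, $0\le i<d$, span $\R^d$.

The process $D_h^{-1}(X_{hs}-\varphi_{hs}(x))$, $0\le s\le1$, solves a linear equation driven by $\sigma e_1\,d\tilde W_s$, where $\tilde W_s=h^{-1/2}W^{(1)}_{hs}$. Its coefficient is $hD_h^{-1}\bar J_sD_h$, with $\bar J_s$ an average of $DF$ between the two trajectories. By \eqref{scale}, this coefficient is bounded and tends to $J^\flat$. Gronwall's inequality gives, in every $L^q$,
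\[
D_h^{-1}(X_h-\varphi_h(x))=\sigma\xi^\flat+o(1),\qquad\xi^\flat=\int_0^1e^{J^\flat(1-s)}e_1\,d\tilde W_s .
\]
Next, $z=\bar P(X_h-S_h(x))$, where $\bar P$ is the average of $Df_{-a}$ over the segment from $S_h(x)$ to $X_h$. Applying \eqref{scale} to the variational equation of $f$ shows that $P_h=D_h^{-1}\bar PD_h$ is bounded and converges in probability to $P^\flat=e^{-(J^\flat-A^\flat)/2}$. Thus, in every $L^q$,
\begin{equation}\label{res}
D_h^{-1}z=\sigma P^\flat\xi^\flat-P_hD_h^{-1}\delta_h(x)+o(1).
\end{equation}
By \eqref{cov} for the linear drift $J^\flat u$ with step one, $P^\flat\xi^\flat\sim\mathcal N(0,\Omega^\flat)$ for both signs.

If $\delta_h=O(h^{p+1})$ and $d\le p+1$, then $D_h^{-1}\delta_h\to0$. Up to $o(1)$ in $L^1$, the terms $z_k^\top\Omega_{h,k}^{-1}z_k/\sigma^2$ are then independent $\chi^2_d$ variables, so $\hat\sigma^2\to\sigma^2$. With $p=6$ and $p=2$, this proves both consistency claims.

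For local linearization and $d\geq4$, we have $P^\flat=I$, and \eqref{res} gives $h^{d-7/2}D_h^{-1}z\to-B_d(x)e_d$, where $B_d=\frac1{12}D^2F_d[F,F]$. Hence, in probability,
\[
h^{2d-7}\hat\sigma^2\to\frac1{dT}\int_0^T\big(\Omega^\flat(X_t)^{-1}\big)_{dd}\,B_d(X_t)^2\,dt .
\]
The limit is almost surely positive when $B_d(x_0)\neq0$, so $\hat\sigma^2\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blanes et~al.(2024)]{BCM}
S.~Blanes, F.~Casas and A.~Murua. Splitting methods for differential equations. arXiv:2401.01722, 2024.

\bibitem[Bosse et~al.(2024)]{THRIFT}
J.~L. Bosse, A.~M. Childs, C.~Derby, F.~M. Gambetta, A.~Montanaro and R.~A. Santos. Efficient and practical Hamiltonian simulation from time-dependent product formulas. arXiv:2403.08729, 2024.

\bibitem[Dehnen and Hernandez(2017)]{DH}
W.~Dehnen and D.~M. Hernandez. Symplectic fourth-order maps for the collisional $N$-body problem. \emph{Monthly Notices of the Royal Astronomical Society}, 465:1201--1217, 2017.

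\bibitem[Delarue and Menozzi(2010)]{DM}
F.~Delarue and S.~Menozzi. Density estimates for a random noise propagating through a chain of differential equations. \emph{Journal of Functional Analysis}, 259:1577--1630, 2010.

\bibitem[Fang et~al.(2026)]{FST}
B.~Fang, D.~Span\`o and M.~Tamborrino. Splitting schemes and estimators for stochastic differential equations with H\"older multiplicative noise. arXiv:2605.16900, 2026.

\bibitem[Gloter and S{\o}rensen(2009)]{GS}
A.~Gloter and M.~S{\o}rensen. Estimation for stochastic differential equations with a small diffusion coefficient. \emph{Stochastic Processes and their Applications}, 119:679--699, 2009.

\bibitem[Guy et~al.(2014)]{GLV}
R.~Guy, C.~Lar\'edo and E.~Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. \emph{Stochastic Processes and their Applications}, 124:51--80, 2014.

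\bibitem[Hochbruck et~al.(2009)]{HOS}
M.~Hochbruck, A.~Ostermann and J.~Schweitzer. Exponential Rosenbrock-type methods. \emph{SIAM Journal on Numerical Analysis}, 47:786--803, 2009.

\bibitem[Jensen et~al.(2026)]{JCD}
M.~F. Jensen, J.~R. Cornelius and S.~Ditlevsen. Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006, 2026.

\bibitem[Kessler(1997)]{Kessler}
M.~Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scandinavian Journal of Statistics}, 24:211--229, 1997.

\bibitem[Pilipovic et~al.(2024)]{PSD24}
P.~Pilipovic, A.~Samson and S.~Ditlevsen. Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. \emph{The Annals of Statistics}, 52:842--867, 2024.

\bibitem[Pilipovic et~al.(2025)]{PSD25}
P.~Pilipovic, A.~Samson and S.~Ditlevsen. Strang splitting for parametric inference in second-order stochastic differential equations. \emph{Stochastic Processes and their Applications}, 187:104650, 2025.

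\bibitem[Pilipovic et~al.(2026)]{PSD26}
P.~Pilipovic, A.~Samson and S.~Ditlevsen. Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645, 2026.

\bibitem[Shoji and Ozaki(1998)]{SO}
I.~Shoji and T.~Ozaki. Estimation for nonlinear stochastic differential equations by a local linearization method. \emph{Stochastic Analysis and Applications}, 16:733--752, 1998.

\end{thebibliography}

\end{document}
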